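# Sharp Trade-offs between Width and Re-sampling for Pruning Randomly Initialized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chijiwa et al. [1] proposed re-sampling the weights of a random network while pruning it. Their approximation theorem makes the required width decrease like $1/R^2$ in the number $R$ of samples per weight, and they asked whether it can be improved. We show that the over-parameterization factor for error $\epsilon$ is essentially $2\log(1/\epsilon)/\log(R+1)$. In particular, a network $2k$ times wider than its target needs $R$ of order $\epsilon^{-1/k}$ rather than $\epsilon^{-1}$. A different law holds at the minimal factor $2$: for generic targets of constant width $d\ge2$, order $\epsilon^{-3/4+1/(4d)}$ suffices. For one-layer targets we prove lower bounds that match these exponents and the leading constant $2$. The constant is sharp even for ordinary pruning ($R=1$).

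## 1 Introduction

The strong lottery ticket hypothesis [2] says that pruning a large random network can replace training it. Malach et al. [3] proved the hypothesis with polynomial over-parameterization, and later work [4, 5] reduced the overhead to a logarithmic factor.

Even this factor costs memory. Chijiwa et al. [1] therefore introduced IteRand, which draws new values for pruned weights during optimization. In their analysis every weight has $R$ independent samples. Their theorem states that twice the target width suffices once $R$ is of order $1/\epsilon$, up to other parameters. For $R$ much smaller than this, their width is polynomial in $1/\epsilon$ and is worse than the bound of Pensia et al. [4], which uses no re-sampling. They left the required width for $R>1$ as an open question.

In this paper we answer that question in their model. The table compares the dependence on $\epsilon$ for targets of constant width $d$. The two results in the middle column are the best earlier bounds that we know for this architecture.

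| Quantity | Previously | This paper |
|---|---|---|
| Width, for fixed $R$ | $O(d\log\frac1\epsilon)$ [4] | $(2+o(1))\,d\,\frac{\log(1/\epsilon)}{\log(R+1)}$ |
| $R$ at width $2kd$, $k\ge2$ | $O(\epsilon^{-1})$ [1] | $O(\epsilon^{-1/k})$ |
| $R$ at width $2d$, $d\ge 2$ | $O(\epsilon^{-1})$ [1] | $O(\epsilon^{-3/4+1/(4d)})$, if the first layer is invertible |

For one-layer targets, the last row is optimal for every $d\ge2$. The constant in the first row and the exponent in the second are optimal as $d\to\infty$. These lower bounds go beyond parameter counting, which for square layers gives the constant $1/2$ instead of $2$.

## 2 Background

**Notation and setup.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma$ for the ReLU, and $|B|$ for the Lebesgue measure of $B\subset\mathbb R$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters.

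Each weight of a random network has $R$ independent *candidates* drawn from $U[-1,1]$. A *selection* sets each weight to one of its candidates or to $0$, so $R=1$ is ordinary pruning. The selection may depend on all the candidates. This is how the re-sampling assumption is used in the proof in [1], where the sample indices are existentially quantified along with the mask.

The earlier results concern a target of depth $l$ and width $d$, and a random network of depth $2l$.

**Theorem 2.1 (informal statement of Theorem 1 in [4]).** *For $R=1$, width $O(d\log(dl/\min\{\epsilon,\delta\}))$ suffices for error $\epsilon$ with probability $1-\delta$.*

With re-sampling, Theorem 4.1 of [1] states that width
$$2d\left\lceil \frac{64\,l^2d^3}{\epsilon^2R^2}\log\frac{2ld^2}{\delta}\right\rceil \tag{1}$$
suffices. The dependence on $\delta$ in (1) needs a correction. Take $f(x)=x$ on $\mathbb R$, $\epsilon=1/2$, and $2k$ hidden neurons. With probability $4^{-kR}$ every first-layer candidate is positive, and then every selection vanishes at $x=-1$. Hence
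$$kR\ge\log_4(1/\delta) \tag{2}$$
is necessary, whereas (1) allows $k=1$ and $R=O(\sqrt{\log(1/\delta)})$. The reason is that the proof in [1] treats the $R^2$ pairs of candidates at a neuron as independent. We do not use that theorem.

## 3 Method

We use two ways of selecting weights to imitate a linear map $x\mapsto Fx$ with $d$ inputs.

**Summed selection.** As in [4], each hidden neuron keeps one incoming weight. If each input has $2k$ neurons, the pruned network computes $A^+\sigma(x)-A^-\sigma(-x)$. Every entry of $A^\pm$ is a sum of about $k$ terms, each with $R+1$ possible values. We choose the terms jointly, so that there are about $(R+1)^k$ sums available for each entry of $F$.

**Paired selection.** With only $2d$ hidden neurons, we instead keep both layers dense. For any factorization $F=VU$ and any positive diagonal matrix $\Gamma$,
$$Fx=V\sigma(Ux)-V\Gamma^{-1}\sigma(-\Gamma Ux). \tag{3}$$
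We search over $U$ and $\Gamma$ for a representation in which every weight is close to one of its candidates.

## 4 Theoretical justification

### 4.1 Setup

The target and the random network are
$$f(x)=F_l\,\sigma(F_{l-1}\cdots\sigma(F_1x)),\qquad g(x)=G_{2l}\,\sigma(G_{2l-1}\cdots\sigma(G_1x)).$$
Here $F_i$ is $d_i\times d_{i-1}$ and $G_j$ is $\tilde d_j\times\tilde d_{j-1}$, with $\tilde d_{2i}=d_i$. We say that $g$ *$\epsilon$-fits* $f$ if some selection $\hat g$ satisfies
$$\|f(x)-\hat g(x)\|\le\epsilon\quad\text{for all }\|x\|_\infty\le1 .$$
The architecture and error criterion are those of [1]. We assume only $\|F_i\|\le1$, which is weaker than their Frobenius bound. For $\epsilon,\delta\in(0,1)$, put
$$D=\max_i d_i,\qquad \Lambda=\log(4lD^2/\delta).$$

### 4.2 Formulation and main results

**Theorem 4.1 (Main Theorem).** *Let $\gamma\in(0,1)$ and $k,R\in\mathbb N_{\ge1}$, and suppose that $\tilde d_{2i-1}\ge2kd_{i-1}$ for all $i$. Assume one of the following:*
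$$\text{(a)}\quad k\ge\max\left\{(1+\gamma)\frac{\log(C_\gamma lD\Lambda/\epsilon)}{\log(R+1)},\ \frac{C_\gamma\Lambda}{R}\right\};$$
$$\text{(b)}\quad R\ge C\max\left\{(lD\Lambda/\epsilon)^{1/k},\ \Lambda+\log k\right\}.$$
*Then $g$ $\epsilon$-fits $f$ with probability at least $1-\delta$. Under (b), $\tilde d_{2i-1}\ge kd_{i-1}$ is enough for $i\ge2$.*

By (2), the second term in (a) cannot be removed. For $k=1$, condition (b) asks for $R\gtrsim lD\Lambda/\epsilon$, compared with $lD^{3/2}\sqrt\Lambda/\epsilon$ in (1). Paired selection also improves the exponent of $\epsilon$ in this case. Define
$$\beta=1-\frac{d_0+1}{2\,(d_0+\max\{d_0,d_1\})}.$$
Thus $\beta=\frac34-\frac1{4d_0}$ whenever $d_1\le d_0$.

**Theorem 4.2 (Minimal width).** *Let $d_0\ge2$ and $\tilde d_{2i-1}=2d_{i-1}$ for all $i$. Suppose that every submatrix formed by $\min\{d_0,d_1\}$ rows of $F_1$ has smallest singular value at least $s>0$. If*
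$$R\ge C\Lambda^3D^2s^{\beta-1}(l/\epsilon)^{\beta},$$
*then $g$ $\epsilon$-fits $f$ with probability at least $1-\delta$.*

Almost every $F_1$ satisfies this hypothesis for some $s>0$. The next theorem applies to all selections, not only those of Section 3.

**Theorem 4.3 (Lower bounds).** *Let $l=1$, $d=d_0\le m=d_1$ and $n=\tilde d_1$. Suppose that for every $F$ with $\|F\|_{\rm Frob}\le1$, the network $g$ $\epsilon$-fits $x\mapsto Fx$ with probability at least $1/2$.*

1. *Let $\gamma\in(0,1/2)$. If $m\ge C_\gamma$, $\epsilon\le m^{-C_\gamma}$ and $R\le\epsilon^{-1/2+\gamma}$, then*
$$n\ge(2-\gamma)\,d\,\frac{\log(1/\epsilon)}{\log(R+1)}.$$
2. *If $d\ge2$ and $\epsilon\le c_{d,m}$, then $n\ge2d$, and $n=2d$ implies $R\ge c_{d,m}\,\epsilon^{-\beta}$. This remains true if the hypothesis holds only for $F$ in a fixed open ball, with constants depending on the ball.*

For one-layer targets with $m\ge d$ and $\delta=1/2$, the three theorems give the following.

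- If $m\to\infty$ and $\log m+\log(R+1)=o(\log(1/\epsilon))$, the least sufficient width is $(2+o(1))\,d\log(1/\epsilon)/\log(R+1)$. For ordinary pruning this is $(2+o(1))\,d\log_2(1/\epsilon)$.
- At width $2kd$ with $k\ge2$, $R=O(\epsilon^{-1/k})$ suffices as $\epsilon\to0$. For $m\ge C_\gamma$, it is necessary that $R+1\ge\epsilon^{-1/k+\gamma}$.
- At width $2d$ with $d\ge2$, the least sufficient $R$ is $\Theta(\epsilon^{-\beta})$, for targets in a small ball around any generic matrix.

### 4.3 Proof ideas

This subsection is informal. The full proofs are in Appendices A–C.

For Theorem 4.1, we follow the set of points within $\eta$ of an attainable sum. When $R$ is large, each neuron multiplies its measure by $cR$. When $R$ is bounded, the factor $c$ would spoil the leading constant. In that case a collision estimate shows that most neurons contribute the full factor $R+1$, and the few remaining neurons move the set onto the target.

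For Theorem 4.2, the representations (3) of an $m\times d$ matrix have $d^2+d$ free parameters and involve $2d(d+m)$ weights. At resolution $\epsilon$, the expected number of available representations is therefore about
$$\epsilon^{-(d^2+d)}(R\epsilon)^{2d(d+m)},$$
which equals $1$ at $R=\epsilon^{-\beta}$. The Kahn–Kalai theorem [6] turns this count into an existence proof, once we show that no subset of the weights is more constrained than the whole.

For Theorem 4.3, we gain two factors of $2$ over parameter counting. First, the neurons active at $z$ and those active at $-z$ each determine $F$, so half of the neurons carry all the information. Second, the breakpoints of the neurons must cancel. When $R\ll\epsilon^{-1/2}$, this rules out having many neurons with both many inputs and many outputs. A typical neuron then supplies about $m$ choices of weights instead of $d+m$.

## 5 Related work

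**Lottery ticket hypothesis.** Pensia et al. [4] connected pruning with Lueker's random subset sum theorem [7] and proved an $\Omega(d\log(1/\epsilon))$ lower bound by counting. We use their block structure and their counting principle. Our measure-growth argument adapts the method of [7] and its simplification in [8]. The collision estimate is a second-moment argument of the kind used for number partitioning [9].

Other extensions reduce the depth overhead [10], control sparsity [11], or treat quantized weights [12]. Xiong et al. [13] allow small perturbations of the weights, which also speeds up the growth of the attainable set. Ferré et al. [14] prove lower bounds for neuron pruning by following breakpoints along independent lines. Lemma C.2 applies that idea to weight pruning, where sparse neurons can cancel each other and we bound the number of paths instead.

**Re-sampling and weight selection.** The model is due to Chijiwa et al. [1], who also use the splitting $wx=w\sigma(x)-w\sigma(-x)$. Aladago and Torresani [15] study the choice among several random values per connection experimentally. The use of spread measures to locate thresholds comes from [16, 17], and we apply it through the theorem of Park and Pham [6].

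## 6 Limitations

(1) Our results concern existence. They do not show that IteRand, which discards old samples, finds these selections. (2) As in [1], the target is fixed before the candidates are drawn, whereas Theorem 2.1 holds for all targets at once. (3) The lower bounds concern one-layer targets at small error. We do not claim optimality for deeper targets, or in the dependence on $D$ and $l$. (4) We do not know whether Theorem 4.2 holds uniformly as $s\to0$.

## 7 Conclusion

Taking $R$ samples per weight divides the logarithmic over-parameterization by $\log(R+1)$, and for one-layer targets this rate and its leading constant are sharp. At twice the target width, using both layers densely lowers the number of samples from $\epsilon^{-1}$ to $\epsilon^{-\beta}$, which is also sharp for one-layer targets.

## A Proof of main theorem (Theorem 4.1)

We use two standard facts.

- **(Chernoff)** If each of $N$ successive trials succeeds with conditional probability at least $1/32$, then at least $N/64$ succeed, except with probability $e^{-N/256}$.
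- **(Norm bound)** An $m\times d$ matrix with independent centered entries of sub-Gaussian norm $O(a)$ has spectral norm at most $Ca(\sqrt m+\sqrt d)$ with probability at least $3/4$ [18, Theorem 4.4.5].

### A.1 Approximating one weight

For $w\in[-1,1]$, let $W=[\frac w2-\frac18,\frac w2+\frac18]$.

**Lemma A.1.** *Let $u\in[3/4,1]$ and $X\sim U[-1,1]$. Let $B$ be a measurable subset of $W$ or of $[-1/8,1/8]$.*

1. *If $A\subset W$ and $|A|\le1/8$, then $|(B+uX)\cap(W\setminus A)|\ge|B|/32$ with probability at least $1/32$.*
2. *If $B\subset W$, then $\mathbb P(w\in B+uX)\ge|B|/2$.*

**Proof.** If $y-B\subset[-3/4,3/4]$, then $\mathbb P(y\in B+uX)=|B|/(2u)\ge|B|/2$. The inclusion holds for every $y\in W$, and also for $y=w$ when $B\subset W$. This proves part 2. Integrating over $y\in W\setminus A$ shows that the measure in part 1 has mean at least $|B|/16$. Since it never exceeds $|B|$, part 1 follows. ∎

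For $\eta\in(0,1/8]$ and $\Lambda\ge1$, consider the conditions

- (a′) $(R+1)^k\ge(C_\gamma\Lambda/\eta)^{1+\gamma}$ and $kR\ge C_\gamma\Lambda$;
- (b′) $R\ge C\max\{(\Lambda/\eta)^{1/k},\ \Lambda+\log k\}$.

**Lemma A.2.** *Consider $2k$ neurons with incoming weights $u_j$ and outgoing weights $v_j$, and assume (a′) or (b′). There is a rule that selects each $u_j$ from its own candidates (or prunes it), with the following property. For each $w\in[-1,1]$ and each sign, with probability at least $1-e^{-\Lambda}$ the $v_j$ can be selected so that*
$$\Big|\sum_{j:\ \pm u_j>0}u_jv_j-w\Big|\le\eta.$$
*Under (b′), the rule gives $u_j\ge0$ for $j\le k$ and $u_j\le0$ for $j>k$.*

**Proof.** We treat the positive sign, as the negative one is symmetric. Put $\alpha=\gamma/10$. We choose a large constant $R_\gamma$ first, and then $C_\gamma$. Call a point *covered* if it is within $\eta$ of a sum attainable with the neurons used so far. Covered points stay covered, since later weights may be pruned. We must cover $w$.

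*Case 1: $k=1$.* Either condition gives $R\ge C\Lambda/\eta$. Select $u_1\in[1-\eta/2,1]$, pruning it if there is no such candidate, and select $v_1$ within $\eta/2$ of $w$. This fails with probability at most $2e^{-R\eta/4}\le e^{-\Lambda}$.

*Case 2: $k\ge2$, and either (b′) holds or (a′) holds with $R\ge R_\gamma$.* For $j\le k$, select a candidate $u_j\in[3/4,1]$. None exists with probability at most $e^{-R/8}$, in which case we prune $u_j$. The neurons $j>k$ are used for the negative sign.

Start from the covered set $B=[-\eta,\eta]$. A *growth step* takes a new neuron with outgoing candidates $X_1,\dots,X_R$ and forms
$$B'=W\cap\bigcup_r(B+u_jX_r).$$
It succeeds if $u_j\ne0$ and $|B'|\ge\min\{1/8,R|B|/2048\}$, and then we replace $B$ by $B'$. Expose the $X_r$ one at a time, and apply Lemma A.1(1) with $A$ equal to the union built so far. By the Chernoff bound, a step fails with conditional probability at most $2e^{-R/256}$. After $t\ge1$ successes, $B\subset W$ and
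$$R|B|\ge\min\{R/8,\ \eta(R/2048)^{t+1}\}. \tag{4}$$

Suppose that $R|B|\ge3$. By Lemma A.1(2), each further neuron fails to cover $w$ with probability at most
$$e^{-R/8}+e^{-R|B|/2}\le e^{-R|B|/4}. \tag{5}$$

Under (b′), make $k-1$ growth steps. They all succeed except with probability $2ke^{-R/256}\le e^{-2\Lambda}$. Then (4) gives $R|B|\ge8\Lambda$, and by (5) the last neuron fails with probability at most $e^{-2\Lambda}$.

Under (a′), reserve $h=\lceil\alpha k\rceil$ neurons and make $k-h$ growth steps. More than $\alpha k$ of them fail with probability at most
$$2^k(2e^{-R/256})^{\alpha k}\le e^{-\alpha kR/512}\le e^{-2\Lambda}.$$
Otherwise $t+1>(1-2\alpha)k>1$. Since $1-2\alpha>1/(1+\gamma)$ and $R\ge R_\gamma$,
$$\eta(R/2048)^{t+1}\ge\eta(R+1)^{k/(1+\gamma)}\ge C_\gamma\Lambda.$$
Thus $R|B|\ge3$ and $hR|B|\ge\min\{\alpha kR/8,C_\gamma\Lambda\}\ge8\Lambda$. By (5), the reserved neurons all fail with probability at most $e^{-2\Lambda}$. Under either condition, the total failure probability is at most $2e^{-2\Lambda}\le e^{-\Lambda}$.

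*Case 3: (a′) holds with $R<R_\gamma$.* Now $k\ge C_\gamma\Lambda/R_\gamma$. It is therefore enough to bound the failure probability by $e^{-c_\gamma k}$ for all $k$ sufficiently large in terms of $\gamma$.

Let each of the $2k$ weights $u_j$ be its first candidate. Except with exponentially small probability, at least $(1-2\alpha)k$ of them lie in $[\alpha,1]$ and at least $k/5$ lie in $[3/4,1]$. Condition on such values. Reserve three groups of $h=\lfloor\alpha k/3\rfloor$ neurons with $u_j\ge3/4$. The remaining neurons with $u_j\ge\alpha$ number $k_1\ge(1-3\alpha)k\ge k/(1+\gamma)$, so $(R+1)^{-k_1}\le\eta$.

Let $Y,Y'$ be the sums given by two independent uniformly random selections of the outgoing weights of these $k_1$ neurons. If the selections differ, $Y-Y'$ contains a term that is independent of the others and has density at most $1/(2\alpha)$. Put $b=\alpha/10^5$. Averaging over the candidates as well, and using Hoeffding's inequality for the second bound,
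$$\mathbb P(|Y-Y'|\le\eta)\le\eta+\frac\eta\alpha\le\frac{2\eta}\alpha,\qquad \mathbb P(|Y|>bk)\le2e^{-b^2k/4}.$$
By Markov's inequality, except with probability $e^{-bk}+4e^{-b^2k/4}$, the candidates are such that conditionally on them
$$\mathbb P(|Y-Y'|\le\eta)\le2\eta e^{bk}/\alpha,\qquad \mathbb P(|Y|\le bk)\ge1/2.$$

Partition $\mathbb R$ into cells of length $\eta$, and let $N$ be the number of cells containing a value of $Y$ in $[-bk,bk]$. By Cauchy–Schwarz, $1/4\le2N\eta e^{bk}/\alpha$. These cells are covered, so the covered part of $[-bk-1,bk+1]$ has measure at least $\alpha e^{-bk}/8$. For large $k$, some interval $J$ of length $1/8$ meeting this range has a covered part of measure at least $e^{-2bk}$.

We now use the first outgoing candidate $X$ of each reserved neuron.

- *First group.* The interval $J$ can be translated into $W$ by at most $16(bk+3)$ steps of arbitrary lengths in $[1/16,1/8]$, all in one direction. Each $u_jX$ is such a step with probability at least $1/32$, and $h/64\ge16(bk+3)$. Except with probability $e^{-h/256}$, we obtain a covered set $B\subset W$ with $|B|\ge e^{-2bk}$.
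- *Second group.* While $|B|\le1/8$, Lemma A.1(1) with $A=B$ shows that each neuron enlarges $B$ by a factor $33/32$ with probability at least $1/32$. Since $(33/32)^{h/64}\ge e^{2bk}$, we reach $|B|\ge1/8$ except with probability $e^{-h/256}$.
- *Third group.* By Lemma A.1(2), $w$ becomes covered except with probability $(15/16)^h$.

All the failure probabilities are exponentially small in $k$, as required. ∎

### A.2 Approximating a layer and a network

**Lemma A.3.** *Let $F$ be $m\times d$, with $\|F\|\le1$ and $d,m\le D$. Assume (a′) or (b′). With probability at least $1-4dme^{-\Lambda}$, a two-layer network with $2kd$ hidden neurons has a selection $\phi$ such that*
$$\|\phi(x)-Fx\|\le C\eta\sqrt D\,\|x\|\quad\text{for all }x.$$
*Under (b′), $kd$ neurons suffice for nonnegative $x$.*

**Proof.** Assign $2k$ neurons to each input $p$ and prune their other incoming weights. Select the remaining ones by Lemma A.2. Then
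$$\phi(x)=A^+\sigma(x)-A^-\sigma(-x),\qquad A^\pm_{ip}=\sum_{j:\ \pm u_j>0}u_jv_{ij},$$
where $j$ runs over the neurons assigned to $p$. Different entries of $A^+$ and $A^-$ use disjoint outgoing weights.

Put $F'=(1-\eta)F$. Apply Lemma A.2 to the targets $F'_{ip}-\eta$ and $F'_{ip}+\eta$, for all $i,p$ and both signs. With the stated probability, every entry can take both a value in $[F'_{ip}-2\eta,F'_{ip}]$ and a value in $[F'_{ip},F'_{ip}+2\eta]$.

Choose between these two values independently at random, with mean $F'_{ip}$. By the norm bound, some outcome has $\|A^\pm-F'\|\le C\eta\sqrt D$. The claim follows from $x=\sigma(x)-\sigma(-x)$ and $\|F'-F\|\le\eta$. For nonnegative $x$ we need only $A^+$, which under (b′) uses $k$ neurons per input. ∎

**Proof of Theorem 4.1.** Take $\eta=c\epsilon/(lD)$. Then (a) implies (a′) and (b) implies (b′), after adjusting constants. Prune any surplus neurons. By Lemma A.3 and a union bound, with probability at least $1-\delta$ every block $(G_{2i-1},G_{2i})$ has a selection $\phi_i$ with
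$$\|\phi_i(x)-F_ix\|\le\xi\|x\|,\qquad \xi=\frac{\epsilon}{2l\sqrt D}. \tag{6}$$
For $i\ge2$ we need (6) only for nonnegative $x$, because the input has passed through a ReLU.

Let $e_i$ be the distance between the outputs of the two networks after $i$ blocks, on an input $x$. The ReLU is $1$-Lipschitz and the target's intermediate outputs have norm at most $\|x\|$. Hence $e_i\le e_{i-1}+\xi(\|x\|+e_{i-1})$. For $\|x\|_\infty\le1$, this gives
$$e_l\le((1+\xi)^l-1)\|x\|\le2l\xi\sqrt D=\epsilon.\qquad∎$$

## B Proof of Theorem 4.2

### B.1 A threshold lemma

Call an increasing family $\mathcal F$ of subsets of a finite set *$q$-small* if there is a collection $\mathcal G$ with $\sum_{T\in\mathcal G}q^{|T|}\le1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$.

We use the following form of [6, Theorem 1.1]. Suppose that $\mathcal F$ is nontrivial, is not $q$-small, and has minimal members of size at most $N$, where $N\ge2$. Then a random set containing each element independently with probability $p\ge K_0q\log N$ belongs to $\mathcal F$ with probability at least $1/2$. Here $K_0\ge1$ is an absolute constant.

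**Lemma B.1.** *Let $S$ be a random $N$-element subset of a finite set, with $N\ge2$ and $\mathbb P(T\subset S)\le q^{|T|}$ for all $T$. Let $Y$ contain each element independently with probability $1-e^{-y}$, where $y\ge Cq\log^2N$. Then $Y$ contains a possible value of $S$ with probability at least $1/2$.*

**Proof.** The increasing family generated by the values of $S$ is not $q$-small, because any covering collection satisfies $\sum_Tq^{|T|}\ge\sum_T\mathbb P(T\subset S)\ge1$. If $K_0q\log N\le1/2$, then $1-e^{-y}\ge K_0q\log N$ and the quoted theorem applies. Otherwise $y\ge\log(2N)$, and a union bound shows that $Y$ contains any fixed value of $S$ with probability at least $1/2$. ∎

### B.2 A random factorization

Put $d=d_0$, $m=\max\{d_0,d_1\}$ and $F=F_1$. If $d_1<d$, append to $F$ rows forming an orthonormal basis of its kernel. We simulate the extra outputs with auxiliary candidates and discard them at the end. Thus $F$ is $m\times d$, $\|F\|\le1$, and every submatrix $F_I$ of $d$ rows has smallest singular value at least $s$, where $s\le1$.

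Since $d\ge2$, there is a $d\times d$ orthogonal matrix $O$ with all entries at most $1/\sqrt2$ in absolute value. Indeed, take a block-diagonal matrix made of $2\times2$ rotations by $\pi/4$ and at most one $3\times3$ block $I-\frac23\mathbf 1\mathbf 1^T$.

Let $U_0=1.2\,O$. Let $Z$ have independent $N(0,c/d)$ entries, with $c$ so small that $\mathcal E_0=\{\|Z\|\le1/20\}$ has probability at least $3/4$. On $\mathcal E_0$, put
$$U=U_0+Z,\qquad V=FU^{-1}.$$
The singular values of $U$ lie in $[1.15,1.25]$, and all entries of $U$ and $V$ are at most $0.9$ in absolute value.

**Lemma B.2.** *Fix $t$ entries of $U$, or $t$ entries of $V$ lying in at most $d$ rows. The probability that $\mathcal E_0$ holds and these entries lie in prescribed intervals of length at most $y$ is at most $(Cy\sqrt d/s)^t$.*

**Proof.** For $U$ this follows from the Gaussian density. For $V$, let $I$ be a set of $d$ rows containing the entries. Let $\mathcal L(M)\in\mathbb R^t$ list the corresponding entries of $F_IU_0^{-1}MU_0^{-1}$.

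The adjoint of $\mathcal L$ has smallest singular value at least $s/2$. Hence $\mathcal H=(\ker\mathcal L)^\perp$ has dimension $t$, and
$$\|\mathcal L(M)\|\ge(s/2)\|PM\|_{\rm Frob},$$
where $P$ is the orthogonal projection onto $\mathcal H$.

Suppose that $Z$ and $Z'$ both satisfy the event, and that $\Delta=Z-Z'\in\mathcal H$. With $U'=U_0+Z'$, we have
$$U'^{-1}-U^{-1}=U_0^{-1}MU_0^{-1},\qquad M=(I-ZU^{-1})\,\Delta\,(I-U'^{-1}Z').$$
Here $\|M-\Delta\|_{\rm Frob}\le\|\Delta\|_{\rm Frob}/2$, so $\|PM\|_{\rm Frob}\ge\|\Delta\|_{\rm Frob}/2$. Since $\|\mathcal L(M)\|\le y\sqrt t$, we get $\|\Delta\|_{\rm Frob}\le4y\sqrt t/s$.

Thus, given $Z-PZ$, the event confines $PZ$ to a $t$-dimensional ball of volume at most $(Cy/s)^t$. The conditional density of $PZ$ is at most $(C\sqrt d)^t$. ∎

Let $\mu=cs/(d^{3/2}m)$. By Lemma B.2 with $t=1$ and a union bound, with probability at least $1/2$ the event $\mathcal E_0$ holds and all entries of $U,V$ are at least $\mu$ in absolute value. Condition on this event.

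Independently, let $\Gamma={\rm diag}(\lambda_1,\dots,\lambda_d)$ with independent $\lambda_j\sim U[0.9,1]$. Then (3) is a network with $N=2d(d+m)$ weights, all in $[-1,1]$. Each entry of $U$ has a *twin* in $-\Gamma U$, and each entry of $V$ has a twin in $-V\Gamma^{-1}$.

Let $1/\eta$ be an integer, and divide $[-1,1]$ into cells of length $\eta$. Let $S$ be the set of the $N$ pairs (position of a weight, cell containing that weight).

**Lemma B.3.** *With $K=CD^{5/2}/s$, every set $T$ satisfies $\mathbb P(T\subset S)\le(K\eta)^{(1-\beta)|T|}$.*

**Proof.** We may assume that $K\eta\le1$, that $T$ is nonempty, and that $T$ mentions each position at most once.

Suppose that $T$ has $a$ positions in the first layer and $b$ in the second. Some $d$ output rows contain at least $bd/m$ of the latter. So there is $T'\subset T$, lying either in the first layer or in $d$ rows of the second, with
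$$|T'|\ge\max\{a,bd/m\}\ge\frac d{d+m}|T|.$$

For $j\le d$, let $n_j$ count the positions of $T'$ at the $j$-th pair of neurons. Let $t_j\le d$ count the distinct entries of $U$ or $V$ that they involve. Let $e_j=1$ if they include two twins, and $e_j=0$ otherwise. If $e_j=0$, then $t_j=n_j$. If $e_j=1$, then $t_j\ge n_j/2$ and $t_j+1\ge t_j(1+1/d)$. In both cases,
$$t_j+e_j\ge\frac{d+1}{2d}\,n_j. \tag{7}$$

Up to sign and order, two twins have the form $(x,\lambda_jx)$ with $|x|\ge\mu$. Prescribing both cells therefore confines $\lambda_j$ to a fixed interval of length $2\eta/\mu$. Given $\Gamma$, the event $T'\subset S$ confines $t=\sum_jt_j$ entries to intervals of length at most $2\eta$.

Put $e=\sum_je_j$. By Lemma B.2, with a factor $2$ for the conditioning,
$$\mathbb P(T'\subset S)\le2\,(20\eta/\mu)^{e}(C\eta\sqrt d/s)^{t}\le(K\eta)^{t+e}.$$
Finally, (7) gives $t+e\ge\frac{d+1}{2(d+m)}|T|=(1-\beta)|T|$. ∎

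### B.3 Completing the proof

Take $1/\eta=\lceil24\,lD^{3/2}/\epsilon\rceil$ and $h=\lceil\log_2(4/\delta)\rceil$. Extend the candidates of each weight to an infinite independent sequence. From it, read $h$ consecutive batches whose sizes are independent Poisson variables of mean $R/(2h)$.

Within a batch, the pairs (position, cell) are hit independently with probability $1-e^{-y}$, where $y=R\eta/(4h)$. We have $h,\log N\le C\Lambda$ and, since $\beta>1/2$,
$$K^{1-\beta}\eta^{-\beta}\le CD^{5/2-\beta}s^{\beta-1}(l/\epsilon)^\beta\le CD^2s^{\beta-1}(l/\epsilon)^\beta.$$
The hypothesis on $R$ therefore gives $y\ge C(K\eta)^{1-\beta}\log^2N$.

By Lemmas B.1 and B.3, some batch contains a value of $S$, except with probability $2^{-h}\le\delta/4$. The probability that some weight reads more than $R$ candidates is at most $Ne^{-R/6}\le\delta/4$.

Outside these events, there is a selection whose weights are all within $\eta$ of an exact representation (3). The two matrices of that representation have norm at most $2$, and each is perturbed by at most $2D\eta$ in norm. The error is thus at most $12D\eta\|x\|\le\xi\|x\|$, which is (6) for $i=1$.

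Since $\beta>1/2$, the hypothesis on $R$ also implies condition (b) with $k=2$ and $\delta/2$ in place of $\delta$. So Lemma A.3 gives (6) on nonnegative inputs for all $i\ge2$, using $2d_{i-1}$ neurons, except with probability $\delta/2$. The error propagation at the end of Appendix A finishes the proof. ∎

## C Proof of Theorem 4.3

Write a selection as $\hat g(x)=\sum_{j=1}^nv_j\sigma(u_j\cdot x)$, with $u_j\in\mathbb R^d$ and $v_j\in\mathbb R^m$. By homogeneity, a selection that fits $F$ satisfies
$$\|\hat g(x)-Fx\|\le\epsilon\|x\|\quad\text{for all }x. \tag{8}$$
Put $L=8n\sqrt d$.

**Lemma C.1.** *For any $n$ vectors $u_j$ in a nonzero subspace of $\mathbb R^d$, there is a unit vector $z$ in that subspace with $|u_j\cdot z|\ge\|u_j\|/L$ for all $j$. For such a $z$, (8) implies*
$$\|J_\pm-F\|\le3L\epsilon,\qquad\text{where }J_\pm=\sum_{j:\ \pm u_j\cdot z>0}v_ju_j^T.$$

**Proof.** Let $G$ be a standard Gaussian vector in the subspace. Each event $|u_j\cdot G|<\|u_j\|/(4n)$ has probability at most $1/(4n)$, and $\mathbb P(\|G\|>2\sqrt d)\le1/4$. Normalize an outcome that avoids all these events.

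On the ball of radius $1/L$ around $\pm z$, we have $\hat g(x)=J_\pm x$. Apply (8) at the center and at the boundary points, and subtract. ∎

In particular, if $F$ has smallest singular value greater than $3L\epsilon$, then both $J_\pm$ have rank $d$. Each of the two sums then has at least $d$ terms, so $n\ge2d$.

### C.1 Proof of part 1

Let $H=\log(1/\epsilon)$. We may assume that $n\le2dH/\log(R+1)\le3mH$, since otherwise there is nothing to prove. Taking $C_\gamma$ large, each fixed polynomial in $n,m,H$ appearing below is at most $\epsilon^{-\gamma/4}$. A target with all $d$ singular values equal to $1/\sqrt d$ shows that $n\ge2d$.

Let $a_j$ and $b_j$ be the numbers of nonzero entries of $u_j$ and $v_j$. Put $N=5n/\gamma$.

**Lemma C.2.** *With probability at least $3/4$, every selection that satisfies (8) for some $F$ has $\sum_ja_jb_j\le mN$.*

**Proof.** *A deterministic constraint.* Take such a selection, and take $z$ from Lemma C.1. Round each $u_j\cdot z$ away from zero to a nonzero multiple $y_j$ of $\epsilon$, taking $y_j=\epsilon$ if $u_j=0$. Then $|y_j|\le2\sqrt d$, and the vector $y$ has at most $\epsilon^{-2n}$ possible values.

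For an output $i$ and an input $p$, let $T_{ip}=\{j:u_{jp}v_{ij}\ne0\}$ and
$$\psi(t)=\sum_jv_{ij}\,\sigma(y_jt+u_{jp})-\big(F(tz+e_p)\big)_i.$$
By (8) and the rounding, $|\psi(t)|\le4nL\epsilon$ for $|t|\le L+1$. Each $j\in T_{ip}$ contributes a breakpoint and a slope jump,
$$\tau_j=-u_{jp}/y_j\in[-L,L]\setminus\{0\},\qquad c_j=v_{ij}|y_j|.$$
The other neurons can contribute breakpoints only at $0$.

Relabel the positive breakpoints as $0=\tau_0<\tau_1\le\dots\le\tau_r$. Put $\Delta_h=\tau_h-\tau_{h-1}$ and $Q_h=c_h+\dots+c_r$. The slope of $\psi$ on $(L,L+1)$ is at most $8nL\epsilon$ in absolute value. Its slope on $(\tau_{h-1},\tau_h)$ is that slope minus $Q_h$. Consequently,
$$0\le\Delta_h\le L,\qquad|Q_h|\le L,\qquad\Delta_h|Q_h|\le\epsilon':=16nL^2\epsilon. \tag{9}$$
Applying the same argument to $\psi(-t)$ gives (9) for the negative breakpoints.

*The probability of the constraint.* Fix $y,i,p$. A *pattern* of size $t$ consists of two ordered lists, one for each sign of the breakpoint, containing $t$ distinct neurons in total. It also specifies a candidate for $u_{jp}$ and for $v_{ij}$ at each listed neuron. There are at most $(2nR^2)^t$ patterns. Call a pattern *valid* if it satisfies (9).

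For a fixed pattern, the pairs $(\tau_j,c_j)$ are independent with densities at most $1/4$. The change of variables to $(\Delta_h,Q_h)$ preserves volume. The planar region (9) has area
$$2\int_0^L\min\{L,\epsilon'/\Delta\}\,d\Delta\le2\epsilon'(1+H).$$
Hence a valid pattern of size $t$ exists with probability at most $\kappa^t$, where
$$\kappa=nR^2\epsilon'(1+H)\le\epsilon^{\gamma}.$$
The last inequality uses $R^2\epsilon\le\epsilon^{2\gamma}$.

*A union bound.* Partition the pairs $(i,p)$ into $m$ diagonals according to $i-p \bmod m$. Since $d\le m$, the $d$ pairs on one diagonal involve disjoint sets of candidates. The probability that they have valid patterns of total size at least $N$ is therefore at most $(n+1)^d\kappa^N$. Summing over the diagonals and over $y$ gives
$$m\,\epsilon^{-2n}(n+1)^d\epsilon^{\gamma N}\le\epsilon^{-1-2n-n+5n}\le1/4.$$
Outside this event, $\sum_ja_jb_j=\sum_{i,p}|T_{ip}|\le mN$. ∎

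We next count the selections allowed by Lemma C.2. With $\omega=(2mR)^{10}$, we claim that
$$\sum_{a,b}\binom da\binom mbR^{a+b}\,\omega^{-ab/m}\le5(R+1)^m. \tag{10}$$
If $b\ge m/10$, then $\omega^{-ab/m}\le(2mR)^{-a}$. These terms contribute at most $(R+1)^m\sum_a2^{-a}\le2(R+1)^m$. The terms with $a\ge m/10$ are bounded in the same way. For the remaining terms, use $\sum_{a\le m/10}\binom ma\le2^{m/2}$ to get the bound
$$2^mR^{m/5}\le(2\sqrt R)^m\le(R+1)^m.$$
This proves (10).

One of the sums $J_\pm$ has at most $n/2$ terms. Give a selection on a set of neurons the weight $\omega^{-\sum_ja_jb_j/m}$. On the event of Lemma C.2, the selections that we need to count have weight at least $\omega^{-N}$. By (10), every fitted $F$ is then within $3L\epsilon$ of one of at most
$$\mathcal N=2^n\big(5(R+1)^m\big)^{n/2}\omega^N$$
matrices determined by the candidates.

Now draw $F$ uniformly from $[-1/m,1/m]^{m\times d}$, independently of the candidates. Then $\|F\|_{\rm Frob}\le1$. With probability at least $1/4$, this $F$ is fitted and the event of Lemma C.2 holds. Comparing volumes gives $1/4\le\mathcal N(3Lm\epsilon)^{dm}$.

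Taking logarithms, and using $\log(2mR)\le C\log m\,\log(R+1)$, we obtain
$$\Big(1-\frac\gamma4\Big)dmH\le\frac{nm}2\log(R+1)\Big(1+\frac{C\log m}{\gamma m}\Big).$$
For $m\ge C_\gamma$ the last factor is at most $1+\gamma/4$. Hence $n\ge(2-\gamma)dH/\log(R+1)$. ∎

### C.2 Proof of part 2

Shrink the given ball to a ball $\mathcal B$ on which the smallest singular value of $F$ is bounded below. In this subsection, constants may depend on $d$, $m$ and $\mathcal B$. For small $\epsilon$, Lemma C.1 rules out $n<2d$. Let $n=2d$.

*Structure of a fitting selection.* Suppose that (8) holds for some $F\in\mathcal B$. Each sum $J_\pm$ has exactly $d$ terms, so $J_\pm=V_\pm U_\pm$ with $U_\pm$ square. The entries of these factors are bounded, and $J_\pm$ has smallest singular value at least $c$. Hence so do $U_\pm$ and $V_\pm$. In particular $\|u_j\|,\|v_j\|\ge c$, and the lines $\mathbb Ru_j$ within either sum are separated by angles at least $c$.

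Fix $j$, and let $\theta$ be the smallest sine of the angle between $\mathbb Ru_j$ and the line of another neuron. If $\theta>0$, apply Lemma C.1 to the projections of the other vectors onto $u_j^\perp$, which is nonzero because $d\ge2$. This gives a unit vector $x\perp u_j$ with
$$|u_i\cdot x|\ge\theta\|u_i\|/L\quad\text{for all }i\ne j.$$
Take the second difference of $\hat g$ at $x$, with step $(\theta/L)\,u_j/\|u_j\|$. Only neuron $j$ contributes, so it equals $(\theta/L)\|u_j\|\,v_j$. By (8), its norm is at most $6\epsilon$. Thus $\theta=O(\epsilon)$.

It follows that each neuron has a unique nearly parallel partner, and that this partner belongs to the other sum. For $j$ in $J_+$ with partner $j'$,
$$u_{j'}=-\lambda_ju_j+O(\epsilon),\qquad c\le\lambda_j\le C. \tag{11}$$
Here $\lambda_j$ is positive because $u_j\cdot z\ge c$ and $u_{j'}\cdot z\le-c$. Substitute (11) into $V_-U_-=V_+U_++O(\epsilon)$ and multiply by $U_+^{-1}$ to get
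$$v_j=-\lambda_jv_{j'}+O(\epsilon). \tag{12}$$

*Counting.* Round each $\lambda_j$ to a multiple of $\epsilon$, which preserves (11) and (12). There are $O(\epsilon^{-d})$ choices of the matching and the rounded scales.

Given these choices, (11) and (12) impose one condition on each of $d(d+m)$ disjoint pairs of weights. For one pair, the expected number of ways to satisfy its condition is
$$1+O(R\epsilon)+O(R^2\epsilon)=O(1+R^2\epsilon),$$
where the three terms correspond to pruning both weights, one weight, or neither. By independence, the expected number of selections that fit some member of $\mathcal B$ is
$$O\big(\epsilon^{-d}(1+R^2\epsilon)^{d(d+m)}\big).$$

The targets fitted by one selection form a set of diameter at most $2\epsilon$, and hence of volume $O(\epsilon^{dm})$. By hypothesis and Fubini's theorem, the expected volume of fitted targets is at least half that of $\mathcal B$. Therefore
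$$1+R^2\epsilon\ge c\,\epsilon^{-(m-1)/(d+m)}.$$
Since $m\ge2$, the right side is at least $2$ for small $\epsilon$. We conclude that
$$R\ge c\,\epsilon^{-\frac12\left(1+\frac{m-1}{d+m}\right)}=c\,\epsilon^{-\beta}.\qquad∎$$
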